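# Comparing Neural Tangent Kernels via a Dimension-Free Change of Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Tangent Kernel (NTK) of a deep ReLU network is obtained by applying arc-cosine maps repeatedly to a Gram matrix. These maps are not monotone in the Loewner order, so spectral guarantees do not pass from one layer to the next. We determine how badly monotonicity fails. Let $X\preceq Y\preceq\gamma X$ be $n\times n$ covariance matrices. We prove that any sum of univariate functions of the coordinates has second moment under $\mathcal N(0,X)$ at most $n\sqrt\gamma$ times that under $\mathcal N(0,Y)$, although the density ratio can be $\gamma^{n/2}$. For $\gamma\ge2$ this is optimal up to a constant, already for ReLU. For $\gamma=1+\varepsilon$ the factor improves to $(1+O(\varepsilon\sqrt{n\log n}))^2$, which is optimal up to the logarithm. The depth-$L$ NTK has the same dependence on $n$, with an overhead polynomial in $L$. The inequality also shows that a two-layer network which is accurate on Gaussian inputs is accurate on every smoothed distribution in a ball, with a loss linear in its width and independent of the dimension, weights and activation.

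## 1 Introduction

Infinitely wide networks trained by gradient descent perform kernel regression with the NTK [2, 15]. The standard way to certify an approximation of a kernel matrix is a two-sided bound in the Loewner order, because such a bound controls regression, PCA and other downstream tasks at once.

Zandieh, Han, Avron, Shoham, Kim and Shin [21] approximate the NTK layer by layer and prove a spectral guarantee for two-layer networks. They point out that continuing their argument to greater depth calls for the implication
$$X\preceq Y\quad\Longrightarrow\quad K_1(X)\preceq K_1(Y),$$
where $K_1(X)$ is the first-order arc-cosine kernel matrix of points with Gram matrix $X$. They also note that the implication is false. This leaves a quantitative question. If two Gram matrices are spectrally close, how far apart can their neural kernels be?

The question has a second reading. For $v\in\mathbb R^n$,
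$$v^\top K_1(X)v=2\,\mathbb E_{u\sim\mathcal N(0,X)}\Big(\sum_i v_i\,\mathrm{ReLU}(u_i)\Big)^2 .$$
The sum is a two-layer network with $n$ neurons and Gaussian pre-activations. So we are also asking how much the mean square of a network can grow when its input distribution changes.

Two bounds are immediate. Comparing densities gives a factor exponential in the rank of $X$. Comparing entries gives a factor depending on the least eigenvalue of the kernel matrix, which is uncontrolled when points are nearly parallel. We show that the correct factor is linear in $n$, whatever the geometry of the points.

### 1.1 Overview of Our Contributions

- **One layer, any activation.** If $X\preceq Y\preceq\gamma X$, monotonicity holds up to a factor $n\sqrt\gamma$. Under ridge regularization, $n$ can be replaced by twice the statistical dimension. For $\gamma=1+\varepsilon$, the factor is $(1+O(\varepsilon\sqrt{n\log n}))^2$ (Theorem 1).

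- **Matching lower bounds.** For $K_1$, the worst-case factor is $\Theta(n\sqrt\gamma)$ when $\gamma\ge2$. For $\gamma=1+\varepsilon\le 2$, it is at least $(1+c\varepsilon\sqrt n)^2$, both for $K_1$ and for the NTK of every depth (Theorem 2).

- **All depths.** Iterating the one-layer bound would amplify small errors by about $n^{L/2}$. We show that the factor $\sqrt n$ is paid only once, even when every layer is perturbed (Theorems 3 and 4). Thus the accuracy that a black-box layerwise argument needs is $n^{-1/2}$, up to a logarithm and a polynomial in $L$.

- **Distribution shift and uniform error.** The mean square of a two-layer network under $\mathcal N(0,R^2I)$ controls its mean square under every smoothed distribution in the ball of radius $R$. For Lipschitz activations it also controls the supremum over that ball. Neither bound involves the dimension (Theorem 5). With two hidden layers, the loss can be exponential in the dimension.

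### 1.2 Related Works

Entrywise error propagation through neural kernels is analyzed in [2, 9]. Spectral embeddings of neural kernels appear in [13, 20, 21] and build on the tensor sketches of [1]. Those results analyze particular randomized constructions, whereas ours apply to arbitrary spectral perturbations. Entrywise power series with nonnegative coefficients are Loewner monotone; see [14]. Arc-cosine maps fall outside this theory because they first normalize the diagonal.

The closest precursor of our inequality is due to Vybíral [19], who proved that $M\odot M\succeq\frac1n\mathbf 1\mathbf 1^\top$ for every real $n\times n$ correlation matrix $M$. Khare [17] refined this result. The first bound in our Lemma 1 is their comparison of the trace and Frobenius norm of a low-rank matrix. It does not apply directly to a general activation, which has infinitely many frequencies.

For the second bound in Lemma 1 we use an entropy inequality of Li and Winter [18], which strengthens work of Brandão, Christandl and Yard [5]; see also [3]. Distributing a bounded entropy over exchangeable subsystems is an idea from the quantum de Finetti theorem of [5]. We use second differences of the entropy, which gives the quadratic gain needed here.

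On distribution shift, Dong and Ma [11] bound the transfer ratio of additive models between Gaussians with equal marginals. Their bound depends on the least eigenvalue of the correlation matrix, so for networks it degenerates when neurons are linearly dependent. Kalavasis, Zadik and Zampetakis [16] prove transfer inequalities for low-degree polynomials. Uniform recovery from polynomially many samples is impossible for bounded-norm two-layer networks of infinite width [12]. Theorem 5 shows that at finite width, mean-square recovery implies uniform recovery with polynomial loss.

### 1.3 Preliminaries: Tensor Contractions

**Notations.** We write $\otimes$ and $\odot$ for tensor and entrywise products, and $\|T\|$ for the Euclidean norm of a tensor. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The relation $X\approx_\varepsilon Y$ means $e^{-\varepsilon}Y\preceq X\preceq e^{\varepsilon}Y$. The statistical dimension is $s_\lambda(K)=\operatorname{tr}(K(K+\lambda I)^{-1})$. Throughout, $X$ and $Y$ are positive semidefinite $n\times n$ matrices with positive diagonals. Logarithms are natural, and $c,C$ denote positive absolute constants.

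The operator $\operatorname{tr}^m$ contracts $m$ pairs of the last $J$ slots of a tensor that is symmetric in those slots:
$$\operatorname{tr}^m(b\otimes r^{\otimes J})=\|r\|^{2m}\,b\otimes r^{\otimes(J-2m)} .$$
Its norm can be exponentially large in $m$. Our main tool, proved in Appendix A, says that it is small on tensors of low rank.

**Lemma 1 (Contraction).** *Let $T=\sum_{i=1}^n b_i\otimes r_i^{\otimes J}$, where the $b_i$ and $r_i$ are real vectors. For $0\le m\le J/2$,*
$$\|\operatorname{tr}^mT\|\le\min\Big\{\sqrt n,\ 1+10\,\frac mJ\sqrt{n\log n}\Big\}\,\|T\| ,$$
*where $m/J$ is read as $0$ when $m=0$.*

## 2 ReLU Neural Tangent Kernel as a Matrix Map

The arc-cosine functions [8] are
$$\kappa_0(\alpha)=1-\frac{\arccos\alpha}{\pi},\qquad \kappa_1(\alpha)=\frac{\sqrt{1-\alpha^2}}{\pi}+\alpha\kappa_0(\alpha).$$
Each has nonnegative Taylor coefficients summing to one, and $\kappa_1'=\kappa_0$.

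**Definition 1.** Put $s_0(\alpha)=\alpha$, $s_\ell=\kappa_1\circ s_{\ell-1}$ and $t_\ell=\kappa_0\circ s_{\ell-1}$. Define
$$\pi_L=\prod_{\ell=1}^Lt_\ell,\qquad f_L=\sum_{\ell=0}^Ls_\ell\prod_{j=\ell+1}^Lt_j .$$
For a function $f$ and a degree of homogeneity $h\in\{0,1\}$, let
$$\mathcal K_{f,h}(X)_{ij}=(X_{ii}X_{jj})^{h/2}\,f\Big(\frac{X_{ij}}{\sqrt{X_{ii}X_{jj}}}\Big).$$
We set $K_0=\mathcal K_{\kappa_0,0}$, $K_1=\mathcal K_{\kappa_1,1}$, $\Pi_L=\mathcal K_{\pi_L,0}$ and $\Theta_L=\mathcal K_{f_L,1}$.

The function $f_L$ is the ReLU-NTK function of [21], so $\Theta_L(X)$ is the depth-$L$ NTK matrix of any dataset with Gram matrix $X$.

For arbitrary real functions $g=(g_1,\dots,g_n)$, define
$$K_g(X)_{ij}=\mathbb E_{u\sim\mathcal N(0,X)}[g_i(u_i)g_j(u_j)].$$
Taking every $g_i$ equal to $\sqrt2\,\mathrm{Step}$ or to $\sqrt2\,\mathrm{ReLU}$ gives $K_0$ or $K_1$, respectively [8].

## 3 Change of Measure for One Layer

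### 3.1 Upper Bounds

**Theorem 1.** *Suppose $X\preceq Y\preceq\gamma X$ and $g_i\in L^2(\mathcal N(0,Y_{ii}))$ for every $i$. Then*
$$K_g(X)\preceq\sqrt\gamma\,\min\Big\{n,\ \big(1+5(1-\gamma^{-1})\sqrt{n\log n}\big)^2\Big\}\,K_g(Y).\tag{1}$$
*Moreover, for every $\lambda>0$,*
$$K_g(X)\preceq2\sqrt\gamma\;s_\lambda(K_g(Y))\,\big(K_g(Y)+\lambda I\big).\tag{2}$$

The proof is in Appendix B. It writes the passage from $Y$ to $X$ as a scalar dilation of one Gaussian component. In the Hermite basis, this dilation acts through the same coefficients as in dimension one, together with tensor contractions. The coefficients contribute $\sqrt\gamma$, which is the one-dimensional density ratio. Lemma 1 controls the contractions.

### 3.2 Lower Bounds

For a matrix map $K$, let $D_K(n,\gamma)$ be the least $D$ such that $K(X)\preceq D\,K(Y)$ whenever $X\preceq Y\preceq\gamma X$.

**Theorem 2.** *For all $n\ge C$ and $\gamma\ge1$:*

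1. *$D_K(n,\gamma)\ge(1+c(1-\gamma^{-1})\sqrt n)^2$ for $K=K_1$ and for $K=\Theta_L$ with any $L\ge1$.*
2. *$D_{K_1}(n,\gamma)\ge c\,n\sqrt\gamma$ when $\gamma\ge2$.*
3. *For a suitable $g$, the factor in (1) must be at least $1+n\big(\gamma/\sqrt{2\gamma-1}-1\big)$.*

See Appendix C for the proof. By the second item, $X\preceq Y$ alone implies no finite bound. By the third, $n\sqrt\gamma$ is within a factor $\sqrt2+o(1)$ of optimal as $\gamma\to\infty$.

## 4 Spectral Stability of the Deep NTK

The ReLU kernels are homogeneous, so we can allow perturbations in both directions.

**Theorem 3.** *For every $L\ge1$ there is $A\le CL^C$ with the following property. Let $X\approx_\varepsilon Y$ with $\varepsilon\le1$, and let $K$ be $\Theta_M$ or $\Pi_M$ for some $0\le M\le L$. Then*
$$K(X)\preceq\min\Big\{An,\ \big(1+A\varepsilon\sqrt{n\log2n}\big)^2\Big\}\,K(Y),$$
*and $K(X)\preceq A\,s_\lambda(K(Y))\,(K(Y)+\lambda I)$ for every $\lambda>0$.*

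This can take the place of monotonicity in a layerwise analysis. In the next theorem, $\widetilde\Sigma_\ell$, $\widetilde\Gamma_\ell$ and $\widetilde\Theta_\ell$ stand for the Gram matrices of the activation, derivative and tangent features at layer $\ell$, as in Algorithm 2 of [21]. The errors may be chosen adversarially.

**Theorem 4.** *Let $\eta\le1$ and $\widetilde\Theta_0=\widetilde\Sigma_0\approx_\eta Y$. Suppose that for $\ell=1,\dots,L$,*
$$\widetilde\Sigma_\ell\approx_\eta K_1(\widetilde\Sigma_{\ell-1}),\qquad \widetilde\Gamma_\ell\approx_\eta K_0(\widetilde\Sigma_{\ell-1}),\qquad \widetilde\Theta_\ell\approx_\eta\widetilde\Theta_{\ell-1}\odot\widetilde\Gamma_\ell+\widetilde\Sigma_\ell .$$
*Then $\widetilde\Theta_L\approx_\varepsilon\Theta_L(Y)$ with $\varepsilon=CL^C\eta\sqrt{n\log2n}$.*

Both theorems are proved in Appendix D. By Theorem 2, a final error $\varepsilon\le1$ cannot be guaranteed unless $\eta=O(\varepsilon/\sqrt n)$, even when only the input is perturbed.

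## 5 Two-Layer Networks under Distribution Shift

We now exchange the roles of data and weights. A *network of width $n$* is a function
$$F(x)=\sum_{i=1}^ng_i(\langle w_i,x\rangle),\qquad x\in\mathbb R^d .$$
Biases and output weights are absorbed into the $g_i$. We assume only that each summand is square integrable under the Gaussian on the right-hand side of the relevant inequality. The difference of a student and a teacher of width $n$ has width $2n$, so the following are statements about prediction error.

**Theorem 5.** *Every network $F$ of width $n$ satisfies the following.*

1. *If $0\prec\Sigma'\preceq\Sigma\preceq\gamma\Sigma'$ and $\Delta=\|\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}-I\|_F$, then*
$$\mathbb E_{\mathcal N(0,\Sigma')}F^2\le\min\big\{n\sqrt\gamma,\ e^{\Delta(\sqrt{\log n}+1/2)}\big\}\;\mathbb E_{\mathcal N(0,\Sigma)}F^2 .$$
2. *If $\mu$ is any distribution on the ball $\|x\|\le R$ and $0<\sigma\le R/\sqrt2$, then*
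$$\mathbb E_{\mu*\mathcal N(0,\sigma^2I)}F^2\le\frac{4nR}{\sigma}\;\mathbb E_{\mathcal N(0,R^2I)}F^2 .$$
3. *If $W=\sum_i\mathrm{Lip}(g_i)\|w_i\|<\infty$ and $\eta^2=\mathbb E_{\mathcal N(0,R^2I)}F^2$, then*
$$\sup_{\|x\|\le R}|F(x)|\le4\,(nRW\eta^2)^{1/3}+3\sqrt n\,\eta .$$

The proof, with examples of sharpness, is in Appendix E.

For bias-free ReLU networks, homogeneity lets us replace the Gaussian by the uniform distribution on the sphere. If the mean square on the unit sphere is $\eta_0^2$, item 3 applies with $R=1$ and $\eta^2=d\eta_0^2$. Hence an inverse-polynomial mean-square error yields a small error at every point of the sphere.

**Remark 1 (Depth is essential).** The function $F(x)=\mathrm{ReLU}(0.6d-\sum_a|x_a|)$ has two hidden layers and $2d+1$ neurons. Under $\mathcal N(0,I/4)$ its mean is at least $0.2d$, by Jensen's inequality. Under $\mathcal N(0,I)$ it is nonzero with probability at most $e^{-d/60}$, by Gaussian concentration. Since $F\le0.6d$, the ratio of second moments is at least $e^{d/60}/9$.

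## 6 Discussion and Conclusion

Arc-cosine kernels are monotone up to a factor proportional to the number of points, and depth does not raise the power of that factor. Equivalently, the width of a two-layer network limits how well it can hide from a Gaussian distribution.

**Limitations.** For small perturbations, a gap of $\sqrt{\log n}$ remains. We obtain the statistical dimension only in the bounds that do not improve as $\varepsilon\to0$. Theorem 4 assumes unregularized approximations and does not by itself give a faster sketch. We have not optimized the power of $L$.

## Appendix A. Low-Rank Contractions: Proof of Lemma 1

A *state* is a positive semidefinite matrix of trace one on a finite-dimensional complex space. Its marginals are partial traces, and its entropy is $S(\rho)=-\operatorname{tr}\rho\log\rho$. A state on two factors is *separable* if it is a convex combination of product states. We use the following special case of the lower bound on squashed entanglement by the one-way LOCC relative entropy of entanglement.

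**Fact (Li and Winter [18]).** *Let $\rho_{123}$ be a state on three factors. Let $E=\sum_kP_k\otimes P'_k$ be a finite sum acting on the first two, where $P_k\succeq0$, $\sum_kP_k=I$ and $0\preceq P'_k\preceq I$. Then*
$$S(\rho_{13})+S(\rho_{23})-S(\rho_3)-S(\rho_{123})\ \ge\ \inf_{\sigma\ \mathrm{separable}}\mathrm{kl}\big(\operatorname{tr}E\rho_{12}\,\big\|\,\operatorname{tr}E\sigma\big),$$
*where $\mathrm{kl}$ is the relative entropy between Bernoulli distributions.*

*Proof of Lemma 1.* The cases $m=0$ and $T=0$ are trivial, so assume $m\ge1$ and $\|T\|=1$. Put $u_i=r_i^{\otimes m}$.

**First bound.** Fix all indices of $T$ except the last $2m$. What remains is a matrix $\sum_i\beta_iu_iu_i^\top$ of rank at most $n$, whose trace is the corresponding coordinate of $\operatorname{tr}^mT$. Its squared trace is at most $n$ times its squared Frobenius norm. Summing over the fixed indices gives $\|\operatorname{tr}^mT\|^2\le n$.

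**Second bound.** Let $Q=\lfloor J/m\rfloor\ge2$. Absorbing the leftover slots into $b_i$, write $T=\sum_ib'_i\otimes u_i^{\otimes Q}$. Let $e_1,\dots,e_D$ be a real orthonormal basis of the span of the $u_i$, so that $D\le n$. We view $TT^*$ as a state on $Q$ blocks $\mathbb C^D$ and one further factor.

By symmetry, the entropy $S_j$ of the marginal on $j$ blocks depends only on $j$. This marginal is supported on the span of the $u_i^{\otimes j}$. Hence
$$0\le S_j\le\log n\qquad(0\le j\le Q).$$

Put $\Phi=\sum_ae_a\otimes e_a$ and $\varphi=\|\operatorname{tr}^mT\|^2=\Phi^*\rho_{12}\Phi$, where $\rho_{12}$ is the marginal on two blocks. We may assume $\varphi>1$.

For an orthonormal basis $(z_a)$ of $\mathbb C^D$, consider $\sum_az_az_a^*\otimes\bar z_a\bar z_a^*$. By the fourth-moment formula on the complex sphere, its average over Haar-random bases is
$$E=\frac{I+\Phi\Phi^*}{D+1}.$$
By Carathéodory's theorem this average is a finite convex combination, so $E$ has the form required in the Fact.

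For unit vectors $x,y$ we have $|\Phi^*(x\otimes y)|\le1$. Thus every separable $\sigma$ has $\operatorname{tr}E\sigma\le2/(D+1)$, whereas $\operatorname{tr}E\rho_{12}=(1+\varphi)/(D+1)$. Apply the Fact with $j$ other blocks as the third factor, and use $\mathrm{kl}(p\|q)\ge(\sqrt p-\sqrt q)^2$. For $0\le j\le Q-2$,
$$2S_{j+1}-S_j-S_{j+2}\ \ge\ \iota:=\frac{(\sqrt{1+\varphi}-\sqrt2)^2}{D+1}.$$
The sequence $S_j-\iota\,j(Q-j)/2$ is therefore concave. It is nonnegative at $j=0$ and $j=Q$, and hence in between. Taking $j=\lfloor Q/2\rfloor$ gives
$$\iota\le\frac{8\log n}{Q^2-1}\le\frac{24\log n}{(Q+1)^2}\le24\Big(\frac mJ\Big)^2\log n .$$
With $y=\sqrt{(D+1)\iota}$ we have $\varphi=1+2\sqrt2\,y+y^2\le(1+\sqrt2\,y)^2$. Since $D+1\le2n$, we get $\sqrt2\,y\le10\,(m/J)\sqrt{n\log n}$. ∎

## Appendix B. Change of Measure: Claims and Proofs

We may assume $\gamma>1$, since the case $\gamma=1$ follows by letting $\gamma\downarrow1$. Put $\tau=1/\gamma$.

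### B.1 Dilations in the Hermite Basis

Define the Hermite tensors by
$$e^{\langle t,\zeta\rangle-\|t\|^2/2}=\sum_J\frac{\langle t^{\otimes J},H_J(\zeta)\rangle}{J!}.$$
For a symmetric tensor $T$ of order $J$, let $W_J(T)(\zeta)=\langle T,H_J(\zeta)\rangle/\sqrt{J!}$. Under the standard Gaussian measure, the maps $W_J$ are isometries with mutually orthogonal ranges.

The generating function at $\sqrt\tau\zeta$ factors as
$$e^{\langle\sqrt\tau t,\zeta\rangle-\tau\|t\|^2/2}\cdot e^{-(1-\tau)\|t\|^2/2}.$$
Comparing terms of degree $J$ in $t$ gives
$$W_J(T)(\sqrt\tau\zeta)=\sum_{j+2m=J}(-1)^mB_{j,J}\,W_j(\operatorname{tr}^mT)(\zeta),\qquad B_{j,J}=\sqrt{\frac{J!}{j!}}\;\frac{\tau^{j/2}(1-\tau)^m}{2^m\,m!}.\tag{3}$$
From now on $J=j+2m$, and all other entries of the infinite matrix $B$ are zero.

**Lemma 2.** *Let $B'_{j,J}=\frac mJB_{j,J}$ and $B''_{j,J}=\big(\frac{J+1}{j+1}\big)^3B'_{j,J}$. As operators on $\ell^2$,*
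$$\|B\|\le\gamma^{1/4},\qquad\|B'\|\le\tfrac12(1-\tau)\gamma^{1/4},\qquad\|B''\|\le C(1-\tau)\gamma^{13/4}.$$

*Proof.* In dimension one, (3) says that $(-1)^mB_{j,J}$ is the matrix of $g\mapsto g(\sqrt\tau\,\cdot)$. The density of $\mathcal N(0,\tau)$ is at most $\sqrt\gamma$ times that of $\mathcal N(0,1)$, so this operator has norm at most $\gamma^{1/4}$. Since $(-1)^m=(-1)^{\lfloor j/2\rfloor}(-1)^{\lfloor J/2\rfloor}$, removing the signs preserves the norm.

For $m\ge1$, the formula for $B$ gives
$$B'_{j,J}=\frac{1-\tau}2\cdot\frac{\sqrt{J(J-1)}}J\,B_{j,J-2}\le\frac{1-\tau}2B_{j,J-2}.$$
Entrywise domination of nonnegative matrices implies domination of norms, and shifting indices does not increase a norm. This proves the second bound.

Finally, $B_{j+1,J+1}=\sqrt{\tau(J+1)/(j+1)}\,B_{j,J}$. Six applications give
$$\Big(\frac{J+1}{j+1}\Big)^3B_{j,J}\le\sqrt{6!}\,\gamma^3B_{j+6,J+6}.$$
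Use this with $J-2$ in place of $J$, and note that $J+1\le3(J-1)$ for $J\ge2$. We obtain $B''_{j,J}\le C(1-\tau)\gamma^3B_{j+6,J+4}$, which proves the third bound. ∎

### B.2 Proof of Theorem 1

**Reduction to a dilation.** Rescaling the arguments of the $g_i$, assume $Y_{ii}=1$. Polynomials are dense in $L^2(\mathcal N(0,1))$, and convergence there implies convergence in $L^2(\mathcal N(0,X_{ii}))$. We may therefore take the $g_i$ to be polynomials.

The matrices $(X-\tau Y)/(1-\tau)$ and $(Y-X)/(1-\tau)$ are positive semidefinite. Write them as the Gram matrices of vectors $z_i$ and $r_i$, respectively. Then
$$Y_{ii'}=\langle z_i,z_{i'}\rangle+\langle r_i,r_{i'}\rangle,\qquad X_{ii'}=\langle z_i,z_{i'}\rangle+\tau\langle r_i,r_{i'}\rangle .\tag{4}$$
Fix $v\in\mathbb R^n$ and put $F(\xi,\zeta)=\sum_iv_ig_i(\langle z_i,\xi\rangle+\langle r_i,\zeta\rangle)$. For independent standard Gaussians $\xi,\zeta$,
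$$v^\top K_g(Y)v=\mathbb EF(\xi,\zeta)^2,\qquad v^\top K_g(X)v=\mathbb EF(\xi,\sqrt\tau\zeta)^2 .$$

**Hermite expansion.** Let $\hat g_{i,N}$ be the coefficients of $g_i$ in the orthonormal Hermite basis. By the generating function, the component of $F$ of degree $p$ in $\xi$ and $J$ in $\zeta$ has coefficient tensor
$$T_{p,J}=\sum_iv_iT^{(i)}_{p,J},\qquad T^{(i)}_{p,J}=\binom{p+J}p^{1/2}\hat g_{i,p+J}\;z_i^{\otimes p}\otimes r_i^{\otimes J}.\tag{5}$$
Thus $v^\top K_g(Y)v=\sum_{p,J}\|T_{p,J}\|^2$. By (3) and the triangle inequality,
$$v^\top K_g(X)v\le\sum_{p,j}\Big(\sum_mB_{j,J}\,\|\operatorname{tr}^mT_{p,J}\|\Big)^2 .\tag{6}$$
Each $T_{p,J}$ has the form required in Lemma 1. Treating each $p$ separately, the right side of (6) is at most
$$\min\big\{\sqrt n\,\|B\|,\ \|B\|+10\sqrt{n\log n}\,\|B'\|\big\}^2\sum_{p,J}\|T_{p,J}\|^2 .$$
Lemma 2 now gives (1).

**Regularized bound.** Write $K=K_g(Y)$, the Gram matrix of the features $(T^{(i)}_{p,J})_{p,J}$. For $\mathcal S\subseteq\{1,\dots,n\}$, let $d_i$ be the distance from the $i$-th feature to the span of those indexed by $\mathcal S$.

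As in [10], sample $\mathcal S$ with probability proportional to $\det(K_{\mathcal S}/\lambda)$. Differentiating $\log\det(I+tK/\lambda)$ at $t=1$ gives $\mathbb E|\mathcal S|=s_\lambda(K)$. For $i\notin\mathcal S$,
$$\frac{d_i^2}\lambda=\frac{\det(K_{\mathcal S\cup\{i\}}/\lambda)}{\det(K_{\mathcal S}/\lambda)},$$
so $\mathbb E\sum_id_i^2/\lambda=\mathbb E|\mathcal S|$ as well. Fix a set with
$$|\mathcal S|+\sum_id_i^2/\lambda\le2s_\lambda(K).$$

Let $d_{i,p,J}$ be the distance from $T^{(i)}_{p,J}$ to $\operatorname{span}\{T^{(i')}_{p,J}:i'\in\mathcal S\}$. Then $\sum_{p,J}d_{i,p,J}^2\le d_i^2$.

Let $P$ project onto $\operatorname{span}\{r_{i'}^{\otimes m}:i'\in\mathcal S\}$. Split the contraction using $\|u\|^2=\|Pu\|^2+\|(I-P)u\|^2$, where $u=r_i^{\otimes m}$. The first part is a trace over a space of dimension at most $|\mathcal S|$, so it has norm at most $\sqrt{|\mathcal S|}$.

On $T^{(i)}_{p,J}$, the second part has norm at most that of the tensor obtained by applying $I-P$ to the last $m$ slots. This operation is a contraction that annihilates the tensors indexed by $\mathcal S$, so that norm is at most $d_{i,p,J}$. Therefore
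$$\|\operatorname{tr}^mT_{p,J}\|\le\sqrt{|\mathcal S|}\,\|T_{p,J}\|+\sum_i|v_i|\,d_{i,p,J}.\tag{7}$$
Substituting into (6) and applying Minkowski's and the Cauchy–Schwarz inequalities,
$$v^\top K_g(X)v\le\sqrt\gamma\Big(\sqrt{|\mathcal S|\,v^\top Kv}+\sum_i|v_i|d_i\Big)^2\le2\sqrt\gamma\,s_\lambda(K)\,\big(v^\top Kv+\lambda\|v\|^2\big).$$
This is (2). ∎

## Appendix C. Lower Bounds: Proof of Theorem 2

The function $D_K(n,\gamma)$ is nondecreasing in $n$: append an independent coordinate and pass to a principal submatrix. In the first two items we may therefore assume that $6$ divides $n$.

**Item 1.** Let $f$ be $\kappa_1$ or $f_L$. In both cases $f(0)\ge cf(1)$; for $f_L$ this is part of Lemma 3 below.

Let $s\in\{\pm1\}^n$ have zero sum, and put $\delta=(1-\gamma^{-1/2})/2$ and $G=(1-\delta)I+\delta\operatorname{diag}(s)$. Take $Y=I$ and $X=G^2$, so that $X\preceq Y\preceq\gamma X$. Then
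$$K(Y)=f(0)\mathbf 1\mathbf 1^\top+(f(1)-f(0))I,\qquad K(X)=G\,K(Y)\,G .$$
In the orthonormal pair $\mathbf 1/\sqrt n$, $s/\sqrt n$, the operator $K(Y)^{1/2}GK(Y)^{-1/2}$ acts as
$$\begin{pmatrix}1-\delta&\delta\beta\\ \delta/\beta&1-\delta\end{pmatrix},\qquad\beta^2=1+\frac{nf(0)}{f(1)-f(0)}\ge cn .$$
Its quadratic form at $(1,1)/\sqrt2$ is at least $1+\delta(\beta/2-1)$. The square of this number is a lower bound on $D_K(n,\gamma)$. Since $\delta\ge(1-\gamma^{-1})/4$, the claim follows for $n\ge C$.

**Item 2.** Item 1 covers any bounded range of $\gamma\ge2$, so let $\gamma$ be large. Put $\delta=\gamma^{-1/2}$ and $k=n/6$. On $\mathbb R^{2k+1}$, define
$$q_a(x)=\mathrm{ReLU}(x_a+\delta x_0)+\mathrm{ReLU}(x_a-\delta x_0)-2\,\mathrm{ReLU}(x_a)=(\delta|x_0|-|x_a|)_+\tag{8}$$
for $1\le a\le2k$, and let $F=\sum_{a\le k}q_a-\sum_{a>k}q_a$. This network has $n$ neurons.

Under the standard Gaussian, $\mathbb Eq_a\le C\delta^2$ and $\mathbb Eq_a^2\le C\delta^3$. Given $x_0$, the $q_a$ are independent and identically distributed, so $\mathbb EF^2\le Ck\delta^3$.

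Now reduce the variances of $x_1,\dots,x_k$ to $\delta^2$. The new and old covariance matrices of the pre-activations satisfy $X\preceq Y\preceq\gamma X$. The new mean of $F$ is at least $k(c\delta-C\delta^2)$. For large $\gamma$, the ratio of second moments is therefore at least $ck/\delta$, as required.

**Item 3.** Take $Y=I$ and $X=I/\gamma$. Let $\psi$ be the density of $\mathcal N(0,1/\gamma)$ with respect to $\mathcal N(0,1)$. Its variance under $\mathcal N(0,1)$ is $\chi^2=\gamma/\sqrt{2\gamma-1}-1$. The function $1+\sum_i(\psi(u_i)-1)$ has second moment $1+n\chi^2$ under $\mathcal N(0,Y)$ and mean $1+n\chi^2$ under $\mathcal N(0,X)$. The ratio of second moments is thus at least $1+n\chi^2$. ∎

## Appendix D. Deep NTK: Claims and Proofs

### D.1 Regularity of the Taylor Coefficients

Let $f=\sum_ka_k\alpha^k$ with $a_k\ge0$ and $f(1)<\infty$. Call $(f,h)$ *$A_0$-regular* if the following holds for every $k\ne h$ with $a_k>0$ and every $N=k+2m>k$:
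$$a_N>0\qquad\text{and}\qquad\frac{a_k}{a_N}\le1+A_0\,\frac mN\Big(\frac{N+1}{k+1}\Big)^3 .$$
Coefficient asymptotics at fixed depth appear in [4, 7], and the decay of angles with depth appears in [6]. We prove the quantitative form needed here.

**Lemma 3.** *Let $L\ge1$. For $0\le M\le L$, the pairs $(\pi_M,0)$ and $(f_M,1)$ are $CL^C$-regular. Moreover, $f_L(0)\ge c(L+1)=cf_L(1)$.*

*Proof.* For $M=0$, only $a_h$ is nonzero. Let $M\ge1$, and let $\Lambda$ denote a quantity of the form $CL^C$, which may change from line to line. We show that, for $k\neq h$ with $a_k>0$ and $N=k+2m$,
$$a_N\ge\Lambda^{-1}(N+1)^{-3/2},\tag{9}$$
and that for all $k$,
$$|a_{k+2}-a_k|\le\Lambda(k+1)^{-5/2}.\tag{10}$$
Summing (10) gives $a_k-a_N\le\Lambda m(k+1)^{-5/2}$. Dividing by $a_N$ and using (9) gives regularity.

**Lower bound.** For $x\in[0,1]$,
$$\kappa_1(x)-x=\frac1\pi\int_x^1\arccos y\,dy\ge c(1-x)^{3/2}.$$
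Hence $(1-s_\ell(0))^{-1/2}$ increases by at least a constant at each step, and $\arccos s_\ell(0)\le C/(\ell+1)$. It follows that $t_j(0)\ge\max\{1/2,\,1-C/j\}$, and so
$$\prod_{j=\ell+1}^Mt_j(0)\ge c\Big(\frac{\ell+1}{M+1}\Big)^C .$$
Also $s_\ell(0)\ge1/\pi$ for $\ell\ge1$. Each term of $f_L(0)$ with $\ell\ge L/2$ is thus at least a constant, which proves the last assertion of the lemma.

The coefficients of $\kappa_0$ at zero and at odd $k$ are of order $(k+1)^{-3/2}$. This gives (9) for $\pi_1=\kappa_0$ and $f_1=\alpha\kappa_0+\kappa_1$, because in both cases $a_h$ is the only nonzero coefficient with the parity of $h$.

For $M\ge2$, compare series coefficientwise. We have $t_2\ge(1+\alpha)/(2\pi)$, so $\pi_M\ge\Lambda^{-1}(1+\alpha)\kappa_0$. Also $f_M\ge\alpha\pi_M+1/\pi$. These give (9) for every $N$.

**Differences.** We work in the open complex unit disk, where $|s_\ell|,|t_\ell|\le1$. The Taylor series give
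$$\operatorname{Re}\kappa_0(z)\ge0,\qquad|1-\kappa_0(z)|\le C|1-z|^{1/2},\qquad|1+\kappa_1(z)|\ge2/\pi .$$
The quotient $(1-\kappa_1(z))/(1-z)$ is the average of $\kappa_0$ over the segment $[z,1]$. Its modulus is therefore at least $\max\{c,\,1-C|1-z|^{1/2}\}$. Consequently,
$$|1-\kappa_1(z)|^{-1/2}\le|1-z|^{-1/2}+C .$$
Writing $\omega=|1-\alpha^2|\le2$ and iterating, we obtain $|1-s_\ell(\alpha)^2|\ge c\,\omega/(\ell+1)^2$.

Next, $|\kappa_0^{(j)}(z)|\le C|1-z^2|^{1/2-j}$ for $j=1,2,3$, and $s_\ell'=\pi_\ell$. With $\kappa_0$ and its derivatives evaluated at $s_\ell$,
$$t_{\ell+1}'=\kappa_0'\pi_\ell,\qquad t_{\ell+1}''=\kappa_0''\pi_\ell^2+\kappa_0'\pi_\ell',\qquad t_{\ell+1}'''=\kappa_0'''\pi_\ell^3+3\kappa_0''\pi_\ell\pi_\ell'+\kappa_0'\pi_\ell'' .$$
Apply these identities in order, using the product rule for $\pi_\ell=t_1\cdots t_\ell$ after each. The $j$-th derivatives of $t_\ell$, $\pi_\ell$ and $s_\ell$ are then bounded by $\Lambda\omega^{1/2-j}$ for $j=1,2,3$. By the product rule, so are those of $f_M$.

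For $f=\pi_M$ or $f=f_M$, we conclude that
$$\big|((1-\alpha^2)f)'''\big|=\big|(1-\alpha^2)f'''-6\alpha f''-6f'\big|\le\Lambda\omega^{-3/2}.$$
For $k\ge1$, the coefficient of $\alpha^{k-1}$ in this function is $k(k+1)(k+2)(a_{k+2}-a_k)$. The average of $\omega^{-3/2}$ on the circle of radius $1-1/(k+1)$ is $O(\sqrt k)$. Cauchy's formula gives (10). For $k=0$, use $f(1)\le L+1$. ∎

### D.2 Proof of Theorem 3

Replace $Y$ by $e^\varepsilon Y$. This multiplies $K(Y)$ by $e^{h\varepsilon}$, which can be absorbed into the stated bounds, and gives $X\preceq Y\preceq\gamma X$ with $\gamma=e^{2\varepsilon}$. We may assume $\varepsilon>0$.

Write $K=\mathcal K_{f,h}$, where $(f,h)$ is $A_0$-regular. Put $y_i=Y_{ii}^{1/2}$, and choose $z_i,r_i$ as in (4) for the rescaled matrices $(X_{ii'}/y_iy_{i'})$ and $(Y_{ii'}/y_iy_{i'})$. Define $T_{p,J}$ by (5) with $\hat g_{i,N}=y_i^h\sqrt{a_N}$. The binomial theorem gives
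$$v^\top K(Y)v=\sum_{p,J}\|T_{p,J}\|^2,\qquad v^\top K(X)v=\sum_{p,j}\|V_{p,j}\|^2,$$
where, with $k=p+j$ and $c_i^2=1-(1-\tau)\|r_i\|^2$,
$$V_{p,j}=\Big(a_k\binom kp\tau^j\Big)^{1/2}\sum_iv_i\,y_i^h\,c_i^{\,h-k}\;z_i^{\otimes p}\otimes r_i^{\otimes j}.$$
Since $(1-\tau)\|r_i\|^2<1$, we have the absolutely convergent expansion
$$c_i^{\,h-k}=\sum_{m\ge0}\frac{(1-\tau)^m\|r_i\|^{2m}}{2^m\,m!}\prod_{l=0}^{m-1}(k-h+2l).$$
If $k=h$, only the term $m=0$ survives. In general, with $N=k+2m$, the product has absolute value at most $\sqrt{N!/k!}$. Also
$$\binom kp\frac{N!}{k!}=\binom Np\frac{J!}{j!}.$$
Each nonzero term of $V_{p,j}$ therefore has norm at most $\sqrt{a_k/a_N}\,B_{j,J}\|\operatorname{tr}^mT_{p,J}\|$.

Now $m/N\le m/J$ and $(N+1)/(k+1)\le(J+1)/(j+1)$. Regularity yields
$$\|V_{p,j}\|\le\sum_m(B+A_0B'')_{j,J}\,\|\operatorname{tr}^mT_{p,J}\| .$$
This is (6) with $B+A_0B''$ in place of $B$. By Lemma 2, $\|B\|\le1+C\varepsilon$ and $\|B''\|\le C\varepsilon$.

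The first bound of Lemma 1 gives the factor $An$, and (7) gives the regularized bound. Under the second bound of Lemma 1, the matrix acting on $(\|T_{p,J}\|)_J$ is entrywise at most
$$B+\big(A_0+10(1+A_0)\sqrt{n\log n}\big)B'' .$$
Its norm is at most $1+C(1+A_0)\varepsilon\sqrt{n\log2n}$. Lemma 3 completes the proof. ∎

### D.3 Proof of Theorem 4

By Theorem 3 and symmetry, each $\Theta_M$ and $\Pi_M$ maps pairs related by $\approx_\eta$ to pairs related by $\approx_{\eta'}$, where $\eta'=2A\eta\sqrt{n\log2n}$.

Set $\Theta_{-1}=0$. For $M\ge0$, Definition 1 gives
$$\Theta_M(Z)=Z\odot\Pi_M(Z)+\Theta_{M-1}(K_1(Z)),\qquad\Pi_{M+1}(Z)=K_0(Z)\odot\Pi_M(K_1(Z)).$$
Consider the kernel obtained by computing all layers after $\ell$ exactly:
$$G_\ell=\widetilde\Theta_\ell\odot\Pi_{L-\ell}(\widetilde\Sigma_\ell)+\Theta_{L-\ell-1}(K_1(\widetilde\Sigma_\ell)).$$
Then $G_0=\Theta_L(\widetilde\Sigma_0)\approx_{\eta'}\Theta_L(Y)$ and $G_L=\widetilde\Theta_L$.

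Put $Z=K_1(\widetilde\Sigma_{\ell-1})$ and $M=L-\ell$. Entrywise multiplication by a positive semidefinite matrix preserves the Loewner order, so
$$\begin{aligned}
G_{\ell-1}&=\widetilde\Theta_{\ell-1}\odot K_0(\widetilde\Sigma_{\ell-1})\odot\Pi_M(Z)+\Theta_M(Z)\\
&\approx_{\eta+\eta'}\widetilde\Theta_{\ell-1}\odot\widetilde\Gamma_\ell\odot\Pi_M(\widetilde\Sigma_\ell)+\Theta_M(\widetilde\Sigma_\ell)\\
&=\big(\widetilde\Theta_{\ell-1}\odot\widetilde\Gamma_\ell+\widetilde\Sigma_\ell\big)\odot\Pi_M(\widetilde\Sigma_\ell)+\Theta_{M-1}(K_1(\widetilde\Sigma_\ell))\ \approx_\eta\ G_\ell .
\end{aligned}$$
The errors add up to at most $(L+1)(2\eta+\eta')$. ∎

## Appendix E. Distribution Shift: Proof of Theorem 5

A constant summand can be assigned any direction, so assume that all $w_i\ne0$.

**Item 1.** The factor $n\sqrt\gamma$ is Theorem 1 applied to the covariance matrices of $(\langle w_i,x\rangle)_i$.

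For the other factor, assume $F\ne0$ and change variables so that $\Sigma=I$ and $\Sigma'^{-1}=I+E$. Then $E\succeq0$ and $\|E\|_F=\Delta$, which we may take to be positive. Let
$$\phi(t)=\log\mathbb E_{\mathcal N(0,(I+tE)^{-1})}F^2-\log\mathbb E_{\mathcal N(0,I)}F^2 .$$
Theorem 1 gives $\phi(t)\le\log n+t\Delta/2$ for $t\ge0$. If $\Delta>2\sqrt{\log n}$, the case $t=1$ already proves the claim.

Otherwise, observe that $\phi(t)-\frac12\log\det(I+tE)$ is the logarithm of a Laplace transform. It is therefore convex, and it vanishes at $0$. Using $x-x^2/2\le\log(1+x)\le x$, we obtain for $t\ge1$
$$\phi(1)\le\frac{\phi(t)}t+\frac{t\Delta^2}4\le\frac{\log n}t+\frac\Delta2+\frac{t\Delta^2}4 .$$
Take $t=2\sqrt{\log n}/\Delta$.

**Item 2.** By averaging, it suffices to treat a point mass at $x=\beta Re$, where $\|e\|=1$ and $0\le\beta\le1$. Let $\Sigma=R^2(I-ee^\top/2)$, so that $\sigma^2I\preceq\Sigma\preceq R^2I$. Translates of $F$ have width $n$, so Theorem 1 gives
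$$\mathbb E_{\mathcal N(x,\sigma^2I)}F^2\le\frac{nR}\sigma\,\mathbb E_{\mathcal N(x,\Sigma)}F^2 .$$
The measures $\mathcal N(x,\Sigma)$ and $\mathcal N(0,R^2I)$ differ only along $e$. Their density ratio is at most
$$\sup_y\sqrt2\,\exp\big(-(y-\beta)^2+y^2/2\big)=\sqrt2\,\exp(\beta^2)<4 .$$

**Item 3.** The cases $W=0$ and $\eta=0$ are trivial. For a standard Gaussian $\xi$, we have $\mathbb E|F(x+\sigma\xi)-F(x)|\le\sigma W$. Item 2 therefore gives
$$|F(x)|\le\sigma W+\eta\sqrt{4nR/\sigma}.$$
Take $\sigma=\min\{R/\sqrt2,\ (4nR\eta^2/W^2)^{1/3}\}$. ∎

**Sharpness.** The function $\prod_{a=1}^d\cos x_a$ has width $n=2^{d-1}$. For $E=\varepsilon I$ with $\varepsilon\le1$, its second moment grows by
$$\Big(\frac{1+e^{-2/(1+\varepsilon)}}{1+e^{-2}}\Big)^d\ge e^{c\Delta\sqrt{\log n}},$$
so the exponent in item 1 has the right order. Item 2 is sharp up to a constant by Theorem 2, with $\mu$ concentrated at the origin.

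For item 3, take $R=1$ and $F=\sum_{a\le k}q_a$ from (8), with $\delta\le1/k$. Then $n,W=O(k)$ and $\eta^2=O(k\delta^3)$, while $F=k\delta$ at the unit vector with $x_0=1$. The term $(nRW\eta^2)^{1/3}$ is therefore attained up to a constant.
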